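\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\bg}{\overline{g}}
\newcommand{\al}[1]{{\footnotesize\sf #1}}

\title{The Impact of Relative Noise on Evaluation Complexity:\\
Fixed Precision Suffices Exactly up to Order Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many correct digits the evaluations of a smooth nonconvex
function of $n$ variables must carry for a $q$-th order $\epsilon$-approximate
minimizer to be found at polynomial evaluation cost. Errors are normwise
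relative and otherwise arbitrary. For $q\le3$ the answer does not depend on
$\epsilon$: about $\frac12\log_2n$ binary digits are necessary and sufficient
for $q=2$ and $q=3$. For $q\ge4$ it is $(q-3)\log_2(1/\epsilon)$ to leading
order. With this many digits and $\calO(\log n)$ more, a trust-region method
using only gradients has the complexity order $\epsilon^{-(q+1)}$ of the
noiseless method, up to a logarithm and a polynomial in $n$. With any smaller
multiple of $\log_2(1/\epsilon)$, the exponent of $1/\epsilon$ in the
complexity of every algorithm grows without bound with the dimension.
\end{abstract}

\section{Introduction}

How many correct digits does a minimization algorithm need? Bellavia, Gurioli,
Morini and Toint \cite{BGMT} approached this question through a trust-region
method whose function values and derivatives carry absolute noise of sizes
$\vartheta_f$ and $\vartheta_d$. Their method finds a $q$-th order
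$\epsilon$-approximate minimizer in $\calO(\epsilon^{-(q+1)})$ evaluations, as
it would without noise \cite{CGT}, provided that
$\epsilon\gtrsim\max[\vartheta_f^{1/(q+1)},\vartheta_d^{1/q}]$. If the noise
levels are identified with the machine precision $u$, this asks for
$u\lesssim\epsilon^{q+1}$. For $u=10^{-15}$ and $q=2$, the guarantee stops near
$\epsilon=10^{-5}$.

A floating-point format, however, limits the \emph{relative} error of the
quantities it holds. It has long been known that a fixed relative error in the
gradient does not limit first-order accuracy \cite{Polyak,Carter}. At higher
orders one would expect it to do so, because a Hessian $H$ known with relative
error $u$ does not reveal the sign of its eigenvalues smaller than $u\|H\|$.
Accordingly, second-order analyses ask for Hessian errors of the order of the
curvature tolerance, even when they accept relative errors in large gradients
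\cite{XRM,LiWright}; see \cite{BCS} for a survey. Studies of variable and mixed
precision \cite{GT,BCMR} concern particular methods and their first-order or
local convergence. We know of no result identifying the precision that
high-order optimality itself requires.

\medskip\noindent{\bf Contributions.}
We show that the exponent $q+1$ becomes $\max[q-3,0]$ when errors are relative,
and that no algorithm can improve on this.
\begin{itemize}
\item For every $q$, a deterministic trust-region algorithm using only gradients
finds a $q$-th order approximate minimizer in
${\rm poly}(n)\,\epsilon^{-(q+1)}\log(2/\epsilon)$ evaluations, as soon as
$u\le\epsilon^{\max[q-3,0]}/{\rm poly}(n)$ (Theorem~\ref{th:upper}). Up to
order three, a fixed precision thus gives access to every accuracy.
\item For $q\ge4$ and $\Lambda=u/(\kappa\epsilon^{q-3})\ge2$, where $\kappa$ is
a constant, every algorithm needs $\Lambda^{\Omega(n/\log n)}$ evaluations. For
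$q\ge5$ it needs $\Lambda^{\exp(\Omega(n/\log n))}$. This holds for randomized
algorithms that receive the value and all $q$ derivatives
(Theorem~\ref{th:four}).
\item For $q=2$ and $q=3$, the largest fixed $u$ that allows polynomial cost is
of order $n^{-1/2}$, up to a factor $\sqrt{\log n}$
(Theorem~\ref{th:final}).
\end{itemize}

A boundary between degrees three and four is familiar in computational
complexity. Third-order points can be found in polynomial time, whereas finding
fourth-order ones is NP-hard \cite{AG}, and the local minimizers of a cubic
polynomial form a convex set \cite{AZ}. The boundary found here is one of
information. We allow unlimited computation, so that every order has polynomial
evaluation complexity when evaluations are exact.

As in \cite{BGMT}, the setting is idealized. Only evaluations are counted, and
our algorithms solve difficult auxiliary problems exactly. Moreover, computing
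a small gradient with small relative error requires avoiding cancellation. When
this cannot be done, the absolute model of \cite{BGMT} is the relevant one.

\medskip\noindent{\bf Outline.}
Section~\ref{s:setting} defines optimality and the noise model.
Section~\ref{s:upper} constructs and analyzes the algorithm.
Section~\ref{s:lower} proves the lower bounds, and Section~\ref{s:concl}
concludes.

\medskip\noindent{\bf Basic notations.}
The symbol $\|\cdot\|$ stands for the Euclidean norm, and
$\|S\|=\max_{\|v\|=1}|S[v]^j|$ for a symmetric tensor of order $j$. We write
$\nabla^jf$ for the $j$-th derivative, with $\nabla^0f=f$. Paths are
rectifiable, and $\int_\gamma$ is taken with respect to arc length.

\section{High-Order Optimality and Relative Noise}\label{s:setting}

We minimize $f:\R^n\to\R$ from a starting point $x_0$, under the following
assumptions.

\smallskip\noindent{\bf AS.1:} $f$ is of class $C^q$, with $q\ge1$.

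\noindent{\bf AS.2:} $\nabla^1f,\dots,\nabla^qf$ are Lipschitz continuous with a
common constant $L\ge1$.

\noindent{\bf AS.3:} $f\ge\flow$ on $\R^n$, and $f(x_0)-\flow\le\Gamma$.

\smallskip\noindent
In particular $\|\nabla^jf\|\le L$ for $2\le j\le q$. Set
\[
T_{f,j}(x,s)=\sum_{\ell=0}^j\frac1{\ell!}\nabla^\ell f(x)[s]^\ell,
\qquad
\phi^\delta_{f,j}(x)=f(x)-\min_{\|s\|\le\delta}T_{f,j}(x,s).
\]
Following \cite{CGT,BGMT}, for $\epsilon,\delta\in(0,1]$ we call $x$ a
\emph{$q$-th order $(\epsilon,\delta)$-approximate minimizer} if
\begin{equation}\label{opt}
\phi^\delta_{f,j}(x)\le\epsilon\,\frac{\delta^j}{j!}\qquad(j=1,\dots,q).
\end{equation}
By taking $s$ along the gradient, and along a suitably signed eigenvector of
the Hessian, we see that for $q\ge2$ this implies
\begin{equation}\label{second}
\|\nabla f(x)\|\le\epsilon\quad\mbox{and}\quad\nabla^2f(x)\succeq-\epsilon I.
\end{equation}

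An evaluation at $x$ with \emph{precision} $u\in(0,1]$ returns tensors such that
\begin{equation}\label{noise}
\|\overline{\nabla^jf}(x)-\nabla^jf(x)\|\le u\,\|\nabla^jf(x)\|
\qquad(j=0,\dots,q).
\end{equation}
Nothing else is assumed about the errors, and $\log_2(1/u)$ is the number of
correct binary digits. Algorithms know $n,q,L,\Gamma,u$ and $\epsilon$. Those
we construct use only the gradient $\bg(x)=\overline{\nabla^1f}(x)$, while our
lower bounds allow all the information in \eqref{noise}.

\section{A Trust-Region Algorithm for Relative Noise}\label{s:upper}

Fix a point $x$ and a radius $\Delta\in(0,1]$, and define
\[
\calB=\{s:\|s\|\le\Delta\},\qquad T(s)=T_{f,q}(x,s)-f(x),\qquad\tau=L\Delta^q,
\]
\[
N=\binom{n+q-1}{q-1},\qquad\omega=18u\sqrt N .
\]
Here $N$ is the dimension of the space of polynomials of degree less than $q$.
Taylor's theorem gives, for $s\in\calB$,
\begin{equation}\label{taylor}
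\|\nabla f(x+s)-\nabla T(s)\|\le\tau
\quad\mbox{and}\quad
|f(x+s)-f(x)-T(s)|\le L\Delta^{q+1}.
\end{equation}
The coefficients of $T$ cannot be learned to high absolute accuracy, since $f$
and $(1+u)f$ may produce the same evaluations. We shall instead learn
$\nabla T(s)$ with a small relative error at all $s\in\calB$ simultaneously. We
then show that this is enough to find a decrease or to establish \eqref{opt}.

\subsection{Building a relatively accurate model}

The evaluation points come from the theorem of Kiefer and Wolfowitz on optimal
designs \cite{KW}. We recall its short proof in the form we need.

\begin{lemma}\label{l:design}
Let $w$ be continuous and positive on $\calB$. There is a set $S\subset\calB$ of
at most $2N^2$ points such that, for every polynomial $Q$ of degree at most $q$,
\[
\max_{s\in\calB}\frac{\|\nabla Q(s)\|}{w(s)}
\le\sqrt N\,\max_{s\in S}\frac{\|\nabla Q(s)\|}{w(s)}.
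\]
\end{lemma}

\begin{proof}
Let $a(s)\in\R^N$ list the monomials of degree less than $q$, divided by $w(s)$.
Let $G$ maximize the determinant over the convex hull of
$\{a(s)a(s)^T:s\in\calB\}$. It is nonsingular. By Carath\'eodory's theorem it
is a convex combination of such matrices over a set $S$ of at most
$\frac12N(N+1)+1$ points. Differentiating $\log\det$ from $G$ towards
$a(s)a(s)^T$ gives $a(s)^TG^{-1}a(s)\le N$. Hence, for every $c$,
\[
(c^Ta(s))^2\le N\,c^TGc\le N\max_{s'\in S}(c^Ta(s'))^2 .
\]
Apply this to the coefficients of $v^T\nabla Q$ for each unit vector $v$.
\end{proof}

The weight we would like to use is $\|\nabla T\|$, which is unknown. The next
algorithm approaches it in stages, in the spirit of iterative refinement for
linear systems \cite{Higham}.

\begin{algorithm}[The \al{MODEL} algorithm]\mbox{}
\begin{description}
\item[Step 0.] Evaluate $\bg(x)$. Set $P=0$ and $\eta=2^i\tau/(2u)$, where
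$i\ge0$ is the smallest integer for which $\eta\ge2\|\bg(x)\|+2L$.
\item[Step 1.] Take $S$ from Lemma~\ref{l:design} with $w=\|\nabla P\|+\eta$.
Evaluate $\bg(x+s)$ for $s\in S$.
\item[Step 2.] Let $\calP$ be the set of polynomials $Q$ of degree at most $q$
with $Q(0)=0$ and
\[
\|\nabla Q(s)-\bg(x+s)\|\le2u\|\bg(x+s)\|+\tau\qquad(s\in S).
\]
\item[Step 3.] If $\eta=\tau/(2u)$, return $\calP$. Otherwise replace $P$ by any
element of $\calP$, halve $\eta$ and go to Step~1.
\end{description}
\end{algorithm}

\begin{lemma}\label{l:model}
Suppose that $\omega\le\frac14$. Then \al{MODEL} uses
$\calO\big(N^2\log((2\|\bg(x)\|+2L)/\tau)\big)$ evaluations. The set $\calP$ it
returns contains $T$, and every $Q\in\calP$ satisfies
\begin{equation}\label{relative}
\|\nabla Q(s)-\nabla T(s)\|\le\omega\Big(\|\nabla T(s)\|+\frac\tau{2u}\Big)
\qquad(s\in\calB).
\end{equation}
\end{lemma}

\begin{proof}
There are $i+1$ stages, which gives the count. By \eqref{noise},
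$\|\bg-\nabla f\|\le2u\|\bg\|$, so \eqref{taylor} shows that $T\in\calP$ at
every stage.

Write $W=\|\nabla T\|+\eta$. We claim that $\|\nabla P-\nabla T\|\le W/2$ on
$\calB$ whenever Step~1 is entered. This is true initially, because
$\|\nabla T\|\le2\|\bg(x)\|+2L\le\eta$. If it is true at some stage, then
$W/2\le w\le3W/2$. For $Q\in\calP$ and $s\in S$ we have
$\|\bg(x+s)\|\le\frac32(\|\nabla T(s)\|+\tau)$, and therefore
\[
\|\nabla Q(s)-\nabla T(s)\|\le4u\|\bg(x+s)\|+2\tau
\le6u\|\nabla T(s)\|+3\tau\le6uW(s)\le12u\,w(s).
\]
Lemma~\ref{l:design} now gives
$\|\nabla Q-\nabla T\|\le12u\sqrt N\,w\le\omega W$ on $\calB$. At the last
stage this is \eqref{relative}. At the other stages the claim is preserved,
since $\omega\le\frac14$ and halving $\eta$ at most halves $W$.
\end{proof}

\subsection{From relative accuracy to optimality}

By \eqref{relative}, the error in a predicted decrease is essentially at most
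$\omega\int_\gamma\|\nabla T\|$, for any path $\gamma$ leading to the trial
point. A straight path may be useless, because it can leave the floor of a
narrow curved valley and meet large gradients. We now construct better paths.

The special role of degree three comes from an elementary fact. For a smooth
function $\psi$ of one variable,
\begin{equation}\label{quotient}
h(t)=\frac{\psi(t)-\psi(0)-t\psi'(0)}{t^2}=\int_0^1(1-a)\psi''(at)\,da
\quad\mbox{satisfies}\quad|h''|\le\frac{\max|\psi^{(4)}|}{12}.
\end{equation}
Thus $h$ is affine when $\psi$ is cubic. In the next lemma this turns a bound
on values into a quadratic minorant. The minorant makes proximal points depend
regularly on their centre, as in the theory of prox-regular functions
\cite{PR}.

\begin{lemma}\label{l:tube}
Let $F$ be a polynomial and $M,r>0$. Let $J$ be a segment of length at most
$12r$, and let $\Omega$ be the set of points within distance $2r$ of $J$.
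Suppose that
\[
F\le M\mbox{ on }J,\qquad F\ge-M\mbox{ on }\Omega,\qquad
r^4\|\nabla^4F\|\le M\mbox{ on }\Omega.
\]
Then the ends of $J$ are joined by a path $\gamma$ in $\Omega$ with
$\int_\gamma(\|\nabla F\|+M/r)\le522M$.
\end{lemma}

\begin{proof}
By scaling we may take $M=r=1$. For $p\in J$ and $\mu\ge100$, let $z$ minimize
$F(z)+\frac\mu2\|z-p\|^2$ subject to $\|z-p\|\le1$. Comparison with $p$ gives
$F(z)\le1$ and $\|z-p\|\le2/\sqrt\mu\le\frac15$. The constraint is therefore
inactive, and
\begin{equation}\label{prox}
\nabla F(z)=\mu(p-z),\qquad\|\nabla F(z)\|\le2\sqrt\mu .
\end{equation}
Apply \eqref{quotient} to $\psi(t)=F(z+tv)$ with $\|v\|=1$. Since
$h(\pm1)\ge-2-2\sqrt\mu$, we have $h\ge-2-2\sqrt\mu-\frac1{24}\ge-\mu/4$ on
$[-1,1]$. In other words,
\[
F(z+d)\ge F(z)+\nabla F(z)^Td-\tfrac\mu4\|d\|^2\qquad(\|d\|\le1).
\]
It follows that the minimizer $z=z(p,\mu)$ is unique, hence continuous in
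$(p,\mu)$, and that $\nabla^2F(z)+\mu I\succeq\frac\mu2I$. The implicit
function theorem applied to \eqref{prox} shows that $z$ is continuously
differentiable, with
\[
\|dz\|\le2\|dp\|+2\|z-p\|\,|d\mu|/\mu .
\]

The path has three pieces. In the middle piece, $\mu=100$ and $p$ runs along
$J$. Its length is at most $24$ and $\|\nabla F\|\le20$ on it, so it
contributes at most $504$.

In each of the other two pieces, $p$ is an end of $J$ and $\mu$ runs over
$[100,\infty)$, so that $z$ tends to $p$. The length is at most
$\int_{100}^\infty4\mu^{-3/2}d\mu<1$. The optimal value $e(\mu)$ of the
minimization lies in $[-1,1]$, and $e'(\mu)=\frac12\|z-p\|^2$. The integral of
$\|\nabla F\|$ over the piece is thus at most
$\int2\|z-p\|^2d\mu=4\int e'\le8$. The total is at most $504+2\cdot9$.
\end{proof}

Lemma~\ref{l:tube} assumes a lower bound on $F$, which is what we want to
prove. An induction over scales removes this circularity. The outcome is the
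main tool of the paper: if no decrease is large compared with the cost of
reaching it, then there is no significant decrease at all.

\begin{lemma}\label{l:key}
Let $F$ be a polynomial with $F(0)=0$, and let $b>0$ be such that
$\|\nabla^4F\|\le b$ on the ball $B=\{y:\|y\|\le6\}$. For $y\in B$ define
\[
D(y)=b+\inf_\gamma\int_\gamma(\|\nabla F\|+b),
\]
where $\gamma$ ranges over the paths in $B$ from $0$ to $y$. Suppose that
$F\ge-\theta D$ on $B$, where $0<\theta\le10^{-6}$. Then
$F(y)\ge-1048\,\theta b$ whenever $\|y\|\le1$.
\end{lemma}

\begin{proof}
The function $D$ is Lipschitz continuous, and $D\ge\max[b,|F|]$. For
$\rho\in(0,1]$ consider the statement
\[
({\rm S}_\rho)\qquad F(y+d)\ge-1048\,\theta D(y)
\quad\mbox{whenever }\|y\|\le6-6\rho\mbox{ and }\|d\|\le\rho .
\]
It holds for small $\rho$, because then $D(y+d)\le2D(y)$. The lemma is
$({\rm S}_1)$. It is thus enough to deduce $({\rm S}_\rho)$ from
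$({\rm S}_{\rho/2})$.

Take $y$ and $d$ as in $({\rm S}_\rho)$. We may assume that $F(y+d)\le0$. Set
\[
\psi(t)=F(y+td),\qquad M=\max\Big[D(y),\,\max_{[0,1]}\psi\Big].
\]
We first show that, for $|t_1|\le3$,
\begin{equation}\label{line}
\psi\le M\mbox{ between $0$ and }t_1
\quad\Longrightarrow\quad\psi(t_1)\ge-524\,\theta M .
\end{equation}
It suffices to check that $D(y+td)<524M$ between $0$ and $t_1$. If not, let
$t_*$ be the first value at which equality occurs, and let $J=[y,y+t_*d]$. The
points of $J$ have norm at most $6-3\rho$. Hence $({\rm S}_{\rho/2})$ gives
$F\ge-1048\cdot524\,\theta M\ge-M$ within distance $\rho/2$ of $J$. Since
$b\le M$, Lemma~\ref{l:tube} applies with $r=\rho/4$. It yields
$D(y+t_*d)\le D(y)+522M<524M$, a contradiction. This proves \eqref{line}.

We next show that $M\le2D(y)$. Otherwise $\psi(0)<M/2$, $b<M/2$, and
$M=\psi(t_0)$ for some $t_0\in(0,1)$ with $\psi'(t_0)=0$. The function
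$h(t)=(\psi(t_0+t)-M)/t^2$ is at most $-M/2$ at $t=-t_0$ and at $t=1-t_0$. Its
affine interpolant at these two points is therefore at most $-M/2$ on $[0,2]$
or on $[-2,0]$. By \eqref{quotient}, the interpolation error on $[-2,2]$ is at
most $\frac b{24}|t+t_0|\,|t+t_0-1|\le b/4<M/8$. On one of the two intervals we
thus have $\psi(t_0+t)\le M-\frac38Mt^2$. For $t_1=t_0+2$ or $t_1=t_0-2$, it
follows that $\psi\le M$ between $0$ and $t_1$ and that $\psi(t_1)\le-M/2$.
This contradicts \eqref{line}.

Finally, \eqref{line} with $t_1=1$ gives
$F(y+d)\ge-524\,\theta M\ge-1048\,\theta D(y)$.
\end{proof}

\subsection{The complete algorithm and its evaluation complexity}

The algorithm, called \al{TR$q$RN} (for Relative Noise), keeps its radius
fixed. It accepts a step only if all the models compatible with the data
predict a decrease.

\begin{algorithm}[The \al{TR$q$RN} algorithm]\mbox{}
\begin{description}
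\item[Step 0: Initialization.] Set $k=0$,
\begin{equation}\label{radius}
\Delta=\frac{\epsilon}{4\cdot10^4\,6^q\,q!\,L\sqrt N}
\quad\mbox{and}\quad\delta=\frac\Delta6 .
\end{equation}
\item[Step 1: Models.] Apply \al{MODEL} at $x_k$ to obtain $\calP_k$.
\item[Step 2: Step or termination.] If some $s_k\in\calB$ satisfies
$Q(s_k)\le-2L\Delta^{q+1}$ for all $Q\in\calP_k$, set $x_{k+1}=x_k+s_k$,
increase $k$ by one and go to Step~1. Otherwise return $x_k$ and $\delta$.
\end{description}
\end{algorithm}

\begin{theorem}\label{th:upper}
Suppose that AS.1--AS.3 hold and that
\begin{equation}\label{ucond}
u\le\frac{10^{-6}}{18\sqrt N}
\qquad\mbox{and, if $q\ge4$,}\qquad u\le\Delta^{q-3}.
\end{equation}
Then \al{TR$q$RN} returns a $q$-th order $(\epsilon,\delta)$-approximate
minimizer after
\[
\calO\Big(N^{(q+5)/2}\,\epsilon^{-(q+1)}\log(2N/\epsilon)\Big)
\]
gradient evaluations. The implied constant depends only on $q$, $L$ and $\Gamma$.
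\end{theorem}

\begin{proof}
Since $T\in\calP_k$, \eqref{taylor} shows that each step decreases $f$ by at
least $L\Delta^{q+1}$. There are thus at most $1+\Gamma/(L\Delta^{q+1})$
iterations. By AS.2 and AS.3,
$\|\nabla f(x_k)\|^2\le2L(f(x_k)-\flow)\le2L\Gamma$. The evaluation bound now
follows from Lemma~\ref{l:model}.

At the last iterate $x$, set $F(y)=T(\delta y)$ and $b=L\Delta^{q+1}/u$. If
$q\le3$, then $\nabla^4F=0$. If $q\ge4$, then $\|\nabla^4T\|\le3L$ on $\calB$,
and \eqref{ucond} gives $\|\nabla^4F\|\le L\Delta^4\le b$ for $\|y\|\le6$.
Because $\delta\tau/(2u)\le b$, integrating \eqref{relative} along paths gives
\[
|Q(\delta y)-F(y)|\le\omega\,(D(y)-b)\qquad(Q\in\calP_k,\ \|y\|\le6).
\]
Termination means that, for each $y$, some $Q\in\calP_k$ has
$Q(\delta y)>-2ub\ge-\omega b$. Hence $F\ge-\omega D$. Lemma~\ref{l:key} and
\eqref{radius} then give
\[
\phi^\delta_{f,q}(x)\le1048\,\omega b\le2\cdot10^4\sqrt N\,L\Delta^{q+1}
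=\frac\epsilon2\,\frac{\delta^q}{q!}.
\]
For $j<q$, we deduce that
\begin{equation}\label{lowerorders}
\phi^\delta_{f,j}(x)\le\phi^\delta_{f,q}(x)+\sum_{\ell=j+1}^q\frac{L\delta^\ell}{\ell!}
\le\Big(\frac\epsilon2+L\delta\Big)\frac{\delta^j}{j!}
\le\epsilon\,\frac{\delta^j}{j!},
\end{equation}
and \eqref{opt} holds.
\end{proof}

For $q\le3$, condition \eqref{ucond} does not involve $\epsilon$, $L$ or
$\Gamma$. With $u=10^{-15}$, for instance, second- and third-order approximate
minimizers can be found to every accuracy when $n\le10^7$. The evaluation
points must of course be held more accurately as $\epsilon$ decreases. For
$q\ge2$, displacing them by up to $\Delta^q/2$ is harmless, because the first
remainder in \eqref{taylor} is in fact at most $\tau/2$.

Condition \eqref{ucond} asks for $u\lesssim n^{-1/2}$ if $q=2$, and for
$u\lesssim n^{-1}$ if $q=3$. At a larger polynomial cost, the former is enough
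in both cases.

\begin{theorem}\label{th:three}
Suppose that AS.1--AS.3 hold with $q=3$ and that $u\le10^{-6}/(18\sqrt{n+1})$.
Then a deterministic algorithm finds a third-order
$(\epsilon,\delta)$-approximate minimizer with a number of gradient evaluations
that is polynomial in $n$ and $1/\epsilon$.
\end{theorem}

The proof combines Lemma~\ref{l:key} with a cutting-plane method and is given
in the appendix.

\section{Lower Bounds for All Algorithms}\label{s:lower}

We say that a possibly randomized algorithm \emph{succeeds with $K$
evaluations} if it makes at most $K$ evaluations and if, for every $f$
satisfying AS.1--AS.3 and all errors satisfying \eqref{noise}, its output
satisfies \eqref{opt} for some $\delta\in(0,1]$ with probability at least
$\frac12$. It need not report $\delta$, which may be arbitrarily small. We take
$x_0=0$. Throughout this section $L$ and $\Gamma$ are at least as large as
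suitable constants depending only on $q$.

Our examples are sums of functions of disjoint blocks of variables. For such a
sum, $\phi^\delta_{f,j}$ is at least the corresponding measure of each block.
For $j\ge2$, $\|\nabla^jf\|$ is the largest of the norms of the blocks. We also
use the fact that \eqref{noise} holds when the error is at most $u/2$ times the
norm of the \emph{reported} tensor.

One block will always be
\[
Z(z)=4+\cos z_1+\cos z_2+\cos(z_1+z_2+\pi/4),\qquad z\in\R^2 .
\]
There is a constant $c_Z>0$, depending only on $q$, such that
\begin{equation}\label{mask}
\|\nabla^jZ(z)\|\ge c_Z\qquad(z\in\R^2,\ j=0,2,3,\dots,q).
\end{equation}
Indeed, $Z\ge1$. If $\nabla^jZ(z)=0$ with $j\ge2$, the mixed and pure partial
derivatives show that the $j$-th derivatives of all three cosines vanish. The
first two force $z_1,z_2\in\frac\pi2\mathbb Z$, which rules out the third.
Periodicity then gives \eqref{mask}. Thanks to this block, absolute errors of
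order $u$ are allowed in everything but the gradient.

\subsection{The precision must depend on the dimension from order two on}

The first bound hides a random direction, a device used for noisy function
values in \cite{JLGJ}.

\begin{theorem}\label{th:two}
Let $q\ge2$, $n\ge4$ and $\epsilon\le c_Zu/8$. If an algorithm succeeds with $K$
evaluations, then $K+1\ge\frac14\exp((n-2)u^2/128)$.
\end{theorem}

\begin{proof}
Let $v$ be uniformly distributed on the unit sphere of $\R^{n-2}$, and set
\[
f_0(z,\xi)=Z(z)+\tfrac\epsilon2\|\xi\|^2,\qquad
f(z,\xi)=f_0(z,\xi)+4\epsilon\cos(v^T\xi).
\]
Call a point \emph{revealing} if $|v^T\xi|>u\|\xi\|/8$. Evaluations return the
data of $f$ at revealing points and those of $f_0$ elsewhere. This satisfies
\eqref{noise}. For $j\ne1$ this follows from \eqref{mask}, and for $j=1$ from
$4\epsilon|\sin(v^T\xi)|\le\frac u2\epsilon\|\xi\|$.

At an approximate minimizer, \eqref{second} gives $\|\xi\|\le5$ and
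$\cos(v^T\xi)\le\frac12$. Hence $|v^T\xi|>1$, and the point is revealing.

Fix the random choices of the algorithm and run it on the data of $f_0$. Its
evaluation points and its output are then independent of $v$. A spherical cap
$\{v^Te\ge t\}$ in $\R^d$, with $\|e\|=1$, has probability at most
$\exp(-dt^2/2)$ \cite[Lemma~2.2]{Ball}. Each of these points is therefore
revealing with probability at most $2\exp(-(n-2)u^2/128)$. If none is, the run
on $f$ is the same and fails.
\end{proof}

\subsection{The precision must depend on the accuracy from order four on}

A quartic may have two separate wells. The next lemma shows that their depths
can be changed while the gradient changes only by a small relative amount. It
uses the polynomials
\[
U(a,b)=\tfrac14(a^4+b^4)+R(a,b),\qquad R(a,b)=3-a^2+\tfrac32b^2-a^2b,
\]
\[
E(a,b)=a^3+12ab^2-24ab .
\]

\begin{lemma}\label{l:wells}
There are constants $C_0,C_1\ge1$ with the following properties.
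\begin{itemize}
\item[(i)] $|E|\le C_0U$ and $\|\nabla E\|\le C_0\|\nabla U\|$ on $\R^2$.
\item[(ii)] For every $\zeta\in\R^2$ and $\lambda\in(0,1]$, there are a sign
$\sigma=\pm1$ and a point $\zeta'$ such that $\|\zeta'-\zeta\|\le C_1$ and
$(U+\sigma\lambda E)(\zeta')\le(U+\sigma\lambda E)(\zeta)-\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $\nabla U=(a(a^2-2b-2),\,b^3+3b-a^2)$. Its zeros are $(0,0)$ and
$(\pm2,1)$, where the Hessian has determinants $-6$ and $32$. The points
$(\pm2,1)$ are the global minimizers, with value $\frac34$. The gradient
$\nabla E=(3a^2+12b^2-24b,\,24a(b-1))$ vanishes at all three points. The ratios
in (i) are therefore locally bounded, and they tend to zero at infinity.

Choose $\rho\ge2$ such that, for all $|t|\le1$, the radial derivative of $U+tE$
is at least one outside the disc of radius $\rho-1$. If $\|\zeta\|>\rho$, a
unit step towards the origin proves (ii). Otherwise choose $\sigma$ with
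$\sigma E(\zeta)\ge0$ and take $\zeta'=(2\sigma,1)$. Then
$U(\zeta')\le U(\zeta)$ and $\sigma E(\zeta')=-16$. Thus (ii) holds with
$C_1=\rho+3$.
\end{proof}

We call a sign as in (ii) \emph{bad for $\zeta$}. A copy of these wells of size
$r$ hides a decrease of order $ur^4$. This matters at radius $\delta$ when
$r\lesssim\delta$ and $ur^4\gtrsim\epsilon\delta^q$. Taking
$r\approx\delta\approx\epsilon$ explains the threshold
$u\approx\epsilon^{q-3}$.

\begin{theorem}\label{th:four}
Let $q\ge4$. There are constants $\kappa,\epsilon_0>0$, depending only on $q$,
for which the following holds. Suppose that $\epsilon\le\epsilon_0$, that
$\Lambda=u/(\kappa\epsilon^{q-3})\ge2$, and that $n\ge15m\log_2(2m)$ for an
integer $m\ge1$. If an algorithm succeeds with $K$ evaluations, then
\[
K\ge\Lambda^{e_m/2},\qquad\mbox{where}\quad
e_m=\frac14\sum_{i=0}^{m-1}\Big(\frac q4\Big)^i .
\]
\end{theorem}

\begin{proof}
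Implied constants depend only on $q$. Let $\lambda=cu$, where $c\in(0,1/C_0]$
is a small constant chosen below, and let $\kappa=C_1^4/c$. Define
\[
\delta_k=\epsilon\Lambda^{-e_k},\qquad r_k=\delta_k/C_1\qquad(k=0,\dots,m),
\]
with $e_0=0$. Since $4e_k=qe_{k-1}+1$, we have
\begin{equation}\label{scales}
\lambda r_k^4=\epsilon\,\delta_{k-1}^q\qquad(k=1,\dots,m).
\end{equation}
We construct three kinds of blocks, which exclude large, intermediate and small
values of $\delta$.

\smallskip\noindent\emph{Large radii.}
Let $V(y)$, $y\in\R^2$, be a smooth radial function equal to $(\|y\|^2-1)^2$
for $\|y\|\le2$. We require its radial derivative to be at least one for
$\|y\|\ge2$ and constant for $\|y\|\ge3$. At an approximate minimizer,
\eqref{second} forces $\frac12\le\|y\|<2$, because the tangential curvature is
$4(\|y\|^2-1)$ in the disc. We can then choose $d$ with $\|d\|=\delta$ and
$\|y+d\|=\|y\|$. The quartic term in the expansion of $V(y+d)$ is $\|d\|^4$, so
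that $T_{V,3}(y,d)=V(y)-\delta^4$. Condition \eqref{opt} for $j=3$ therefore
implies that $\delta\le\epsilon=\delta_0$.

\smallskip\noindent\emph{Intermediate radii.}
Let $\nu$ be smooth and even, equal to $t^4/4$ on $[-2,2]$ and affine on
$[3,\infty)$, with $\nu'\ge1$ on $[1,\infty)$. Let $\chi$ be smooth on $\R^2$,
equal to one for $\|\xi\|\le1$ and to zero for $\|\xi\|\ge2$. For
$r\le\epsilon_0$ and $\sigma\in\{-1,0,1\}$, set
\[
W_{r,\sigma}(\xi)=\nu(\xi_1)+\nu(\xi_2)+\chi(\xi)\,r^4(R+\sigma\lambda E)(\xi/r).
\]
On the unit disc this equals $r^4(U+\sigma\lambda E)(\xi/r)$. Since $R$ and $E$
are cubic, the last term and its derivatives up to order $q+1$ are $\calO(r)$.
For $\epsilon_0$ small we thus have $W_{r,\sigma}\ge\frac1{20}$ and
$\|\nabla W_{r,\sigma}\|\ge\frac14>\epsilon$ when $\|\xi\|\ge1$. Combining this
with Lemma~\ref{l:wells}(i) inside the disc, we obtain on all of $\R^2$
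\begin{equation}\label{close}
\|\nabla^j(W_{r,\sigma}-W_{r,0})\|=
\begin{cases}
\calO(\lambda)\,\|\nabla^jW_{r,0}\|&(j=0,1),\\
\calO(\lambda)&(j=2,\dots,q).
\end{cases}
\end{equation}

Suppose that $W_{r_k,\sigma}(\xi)$ is a block of $f$. At an approximate
minimizer, \eqref{second} forces $\|\xi\|<1$. The Taylor polynomial of degree
$q$ of the block is then the quartic $r_k^4(U+\sigma\lambda E)(\cdot/r_k)$. If
$\sigma$ is bad for $\xi/r_k$, we get $\phi^\delta_{f,q}\ge\lambda r_k^4$ for
$\delta\ge\delta_k$. By \eqref{scales}, this excludes every
$\delta\in[\delta_k,\delta_{k-1}]$.

\smallskip\noindent\emph{Small radii.}
We use a constant slope with hidden rises, similar to the one-dimensional
examples of \cite{CBS}. Define $\ell$ by $\ell^{q+1}=\epsilon\delta_m^{q-1}$.
Then $\ell\le\delta_m^{1/2}$ and $\ell^{q+1}\le\epsilon^q\le\lambda$. Fix a
smooth function $\beta:\R\to[0,1]$ equal to zero on $(-\infty,\frac13]$ and to
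one on $[\frac23,\infty)$. Let $G$ be the function of period one such that
\[
G(t)=\ell^{q+1}(\beta(t/\ell)-t)\qquad(0\le t\le1).
\]
It is smooth, $|G|\le\lambda$, and its derivatives of orders $2$ to $q+1$ are
$\calO(1)$. Outside $\mathbb Z+[0,\ell]$ it is locally affine with slope
$-\ell^{q+1}$. There $\phi^\delta_{G,q}=\epsilon\delta_m^{q-1}\delta$, which
excludes every $\delta\le\delta_m$.

\smallskip\noindent\emph{The objective function.}
Let $n_k=4+\lceil2\log_2k\rceil$. Draw $\alpha$ uniformly in $[0,1]$ and signs
$\sigma_{k,i}$ uniformly in $\{-1,1\}$, all independently, and set
\[
f=Z(z)+V(y)+G(t-\alpha)+\sum_{k=1}^m\sum_{i=1}^{n_k}W_{r_k,\sigma_{k,i}}(\xi_{k,i}).
\]
This uses $5+2\sum_kn_k\le n$ variables, and $f$ does not depend on the others.
Assumptions AS.1 and AS.2 hold block by block. So does AS.3, because $f\ge0$
and $f(0)=\calO(1+\sum_kn_k2^{-k})=\calO(1)$.

Let $f_0$ be obtained by deleting $G$ and replacing all the signs by zero. Call
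a point revealing if $t-\alpha\in\mathbb Z+[0,\ell]$. Evaluations are exact at
revealing points. Elsewhere they return the data of $f_0$, except that the
$t$-component of the gradient is $-\ell^{q+1}$. All the blocks of $f_0$ are
nonnegative. By \eqref{mask} and \eqref{close}, each error is therefore
$\calO(\lambda)$ times the norm of the reported tensor. Hence \eqref{noise}
holds if $c$ is small enough.

\smallskip\noindent\emph{The probability of success.}
The answers at non-revealing points do not depend on $\alpha$ or on the signs.
Fix the random choices of the algorithm and run it on these answers. With
probability at least $1-(K+1)\ell$, neither its evaluation points nor its
output are revealing, and the true run is the same. With probability at least
$1-\sum_k2^{-n_k}\ge\frac78$, there is for each $k$ an index $i$ such that
$\sigma_{k,i}$ is bad for the output's $\xi_{k,i}/r_k$. If both events occur,
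every $\delta\in(0,1]$ is excluded. Success thus requires
\[
K+1\ge\frac3{8\ell}\ge\frac3{8\sqrt\epsilon}\,\Lambda^{e_m/2},
\]
and the right-hand side is at least $2\Lambda^{e_m/2}$ if $\epsilon_0$ is small.
\end{proof}

\subsection{The number of digits required}

We can now compare the bounds. Call an exponent $a\ge0$ \emph{sufficient for
order $q$} if there is a number $p$ with the following property. For each $n$,
there are $c_n,C_n>0$ such that, for all small $\epsilon$, some algorithm
succeeds with $C_n\epsilon^{-p}$ evaluations of precision $u=c_n\epsilon^a$.
Only $p$ is required to be independent of the dimension.

\begin{theorem}\label{th:final}\mbox{}
\begin{itemize}
\item[(i)] An exponent $a\ge0$ is sufficient for order $q$ if and only if
$a\ge\max[q-3,0]$.
\item[(ii)] Let $q\in\{2,3\}$, and let the precision $u_n$ depend only on $n$.
Success with a number of evaluations polynomial in $n$ and $1/\epsilon$ is
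possible if $u_n\le10^{-8}n^{-1/2}$. It is impossible if
$u_n\sqrt{n/\log n}\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
The positive statements follow from Theorems~\ref{th:upper} and~\ref{th:three}.
If $a<q-3$, Theorem~\ref{th:four} and the inequality $e_m\ge m/4$ give
$p\ge(q-3-a)m/8$ as $\epsilon\to0$. No $p$ satisfies this for all $m$. For the
last statement, take $\epsilon=c_Zu_n/8$. Then $1/\epsilon=\calO(\sqrt n)$,
while the bound of Theorem~\ref{th:two} grows faster than any power of $n$.
\end{proof}

The change at order four is abrupt. At a small fixed precision, third-order
approximate minimizers cost $\calO(\epsilon^{-4}\log(1/\epsilon))$ evaluations
in any given dimension. Fourth-order ones cost $\epsilon^{-\Omega(n/\log n)}$,
although $\calO(\epsilon^{-5})$ exact evaluations would suffice.

\section{Conclusions and Perspectives}\label{s:concl}

Under relative noise, the precision needed for $q$-th order optimality at
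polynomial cost scales like $\epsilon^{\max[q-3,0]}$. Up to order three it
depends only on the dimension. The reason is geometric. If a cubic admits a
significant decrease, then some decrease can be reached along a path on which
relative errors do little harm. A quartic can have separate wells whose depths
such errors conceal.

Several questions remain. We have not optimized the powers of $n$ in the
evaluation bounds, or in the precision when $q\ge4$. It would be useful to have
practical versions of the algorithms for $q\le3$ that do not need to know $L$.
Finally, componentwise relative errors carry more information than normwise
ones, because they preserve the sign of every partial derivative. Our upper
bounds apply to gradients with such errors, but our lower bounds do not.

\appendix
\section{Proof of Theorem~\ref{th:three}}

We use the notation of Section~\ref{s:upper} with $q=3$ and a radius
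$\Delta\le1$ chosen at the end. The letters $c$ and $C$ denote positive
constants depending only on $L$. We first show that a single direction can be
tested at a precision independent of $n$. We then use second-order information
to select polynomially many directions to test.

\medskip\noindent{\bf Testing a direction.}
Let $\|d\|\le\Delta/6$. We describe a procedure that either finds $s$ with
$f(x+s)\le f(x)-L\Delta^4$ or proves that
\begin{equation}\label{tested}
T(d)\ge-2100L\Delta^4 .
\end{equation}
Give the space of cubic polynomials vanishing at $0$ the norm
$\max_\calB\|\nabla Q\|$, and let $N'\le(n+1)^3$ be its dimension. Let
$\mathcal T$ be the ball of radius $\tau$ about $T$. We maintain a convex body,
initially the ball of radius $R_0=2\|\bg(x)\|+3L$ about $0$, which contains
$\mathcal T$ if \eqref{tested} fails. Let $P$ be its centroid.

If $P(d)\ge-2096L\Delta^4$, we cut the body by $Q(d)\le P(d)$. This keeps
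$\mathcal T$ if \eqref{tested} fails.

Otherwise apply Lemma~\ref{l:key} to $F(y)=P(\Delta y/6)$, with
$\theta=10^{-6}$ and $b=2L\Delta^4/\theta$. Its conclusion is false, so some
path $\gamma$ in $\calB$ from $0$ to a point $s$ satisfies
\[
P(s)+\int_\gamma(\theta\|\nabla P\|+12\tau)<-2L\Delta^4 .
\]
The mean of a vector-valued function lies in the convex hull of its values. By
Carath\'eodory's theorem, there are thus $N'+2$ points $s_i$ on $\gamma$, unit
vectors $t_i$ and weights $a_i\ge0$ such that, for all $Q$ in our space,
\[
Q(s)=\sum_ia_i\nabla Q(s_i)^Tt_i,\qquad
\sum_ia_i(\theta\|\nabla P(s_i)\|+12\tau)=\int_\gamma(\theta\|\nabla P\|+12\tau).
\]
We evaluate the gradient at the points $x+s_i$ and check whether
\begin{equation}\label{check}
\|\nabla P(s_i)-\bg(x+s_i)\|\le2u\|\bg(x+s_i)\|+2\tau\quad\mbox{for all }i .
\end{equation}
If so, $\|\nabla T(s_i)-\nabla P(s_i)\|\le6u\|\nabla P(s_i)\|+4\tau$. Taking
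$Q=T-P$ then gives $T(s)<-2L\Delta^4$, and $s$ is the required step by
\eqref{taylor}. If not, $P$ violates a convex inequality in \eqref{check} that
all members of $\mathcal T$ satisfy. We then cut the body by a separating
hyperplane through $P$.

A cut through the centroid leaves at most a fraction $1-1/e$ of the volume
\cite{Grun}. After $\lceil3N'\log(R_0/\tau)\rceil$ cuts the body is too small
to contain $\mathcal T$, and \eqref{tested} is proved.

\medskip\noindent{\bf Approximating the Hessian.}
Run \al{TR$2$RN} from the current point with accuracy $\epsilon_2=\Delta^2$.
This does not increase $f$, and it returns a point $x$ and a radius
$\delta_2\le\Delta^2$. Write $g=\nabla f(x)$, $H=\nabla^2f(x)$ and
$A=H+2\epsilon_2I$. By \eqref{second}, $A\succeq\epsilon_2I$.

Let $s_0$ minimize $g^Ts+\frac12s^TAs$ over $\|s\|\le\delta_2$. By \eqref{opt},
$\epsilon_2\|s_0\|^2\le\frac12\epsilon_2\delta_2^2$. Hence $s_0$ is interior,
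and
\begin{equation}\label{s0}
g=-As_0,\qquad\|g+Hs_0\|\le2\epsilon_2\delta_2,\qquad s_0^TAs_0\le C\Delta^4 .
\end{equation}
Let $\widehat H$ be the Hessian of any model in the last set computed by
\al{TR$2$RN}. For that run, the constant term in \eqref{relative} is at most
$\epsilon_2\delta_2$. Using \eqref{relative} at $s_0$ and at $s_0+\delta_2v$,
with $\|v\|=1$, we obtain
\[
\|(\widehat H-H)v\|\le10^{-6}\|Hv\|+3\epsilon_2 .
\]
Thus $cA^2\preceq\widehat H^2+\epsilon_2^2I\preceq CA^2$. The matrix square
root is monotone, so the known matrix
$\widehat A=(\widehat H^2+\epsilon_2^2I)^{1/2}$ satisfies
$cA\preceq\widehat A\preceq CA$.

\medskip\noindent{\bf Selecting the directions.}
Let $\mu$ run through $\epsilon_2,2\epsilon_2,4\epsilon_2,\dots$, up to the
first value exceeding $\|\widehat A\|$. For each $\mu$, let $v_1,\dots,v_n$ be
the columns of $\frac\Delta{18}\sqrt\mu\,(\widehat A+\mu I)^{-1/2}$. We test
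all the directions $d=\pm v_i\pm v_j\pm v_k$, with repeated indices allowed. If
a test produces a step, we take it and run \al{TR$2$RN} again. This happens at
most $\Gamma/(L\Delta^4)$ times.

Otherwise \eqref{tested} holds for all these $d$. We have
$d^TAd\le C\mu\Delta^2$ and $\Delta^4\le\mu\Delta^2$, so \eqref{s0} gives
$|g^Td|+|d^THd|\le C\mu\Delta^2$. Using \eqref{tested} for $d$ and $-d$, we get
$|\nabla^3f(x)[d]^3|\le C\mu\Delta^2$. By polarization,
\[
|\nabla^3f(x)[v_i,v_j,v_k]|\le C\mu\Delta^2\quad\mbox{for all }i,j,k .
\]
Given $s\ne0$, choose $\mu$ in the list with
$\mu/2\le s^T\widehat As/\|s\|^2\le\mu$. The coordinates of $s$ in the basis
$(v_i)$ have Euclidean norm at most $C\|s\|/\Delta$. Therefore
\[
|\nabla^3f(x)[s]^3|\le Cn^{3/2}\,\frac{\mu\|s\|^3}{\Delta}
\le Cn^{3/2}\,\frac{\|s\|}\Delta\,s^TAs .
\]
Let $\delta=c\Delta n^{-3/2}$ with $c$ small. For $\|s\|\le\delta$, the cubic
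term of $T(s)$ is at most $\frac14s^TAs$ in absolute value. By \eqref{s0},
\[
T(s)\ge-s_0^TAs+\tfrac14s^TAs-\epsilon_2\delta^2
\ge-s_0^TAs_0-\epsilon_2\delta^2\ge-C\Delta^4 .
\]
Now take $\Delta$ to be a small enough constant multiple of $\epsilon n^{-9/2}$.
Then $\phi^\delta_{f,3}(x)\le\epsilon\delta^3/12$, and \eqref{lowerorders}
covers the lower orders. The number of evaluations is polynomial in $n$ and
$1/\Delta$, hence in $n$ and $1/\epsilon$. \hfill$\Box$

\end{document}
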